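# A short proof of scalable learning from quantum many-body data via locality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The geometrically local quantum kernel (GLQK) of Chinzei, Tran, Matsumoto, Endo and Oshima learns polynomials of quantum expectation values from classical shadows of states with finite correlation length. Their main theorem bounds the training cost by a power of the system size $n$ set by the locality of the target, and by a constant under translation symmetry. We give a short, self-contained proof of both bounds for the same learning algorithm. Shot noise is bounded by counting repeated measurement rounds, the norm of the target is read off from one Taylor coefficient of the kernel, and generalization follows from one Chernoff bound and a shift of a Gaussian measure. The argument needs no Rademacher complexity, contraction principle, Bernstein inequality or explicit feature vector. Every resource requirement, constants included, is at most the original one.

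## I. Introduction

Randomized measurements turn a quantum state into a classical record, its classical shadow [2], on which a kernel method can be trained [3]. For large systems, the central question is how the number of training states grows with the number of qubits $n$.

Chinzei *et al.* [1] addressed this question for states with exponentially decaying correlations. Their GLQK learns an $m$-body, degree-$p$ polynomial $g$ from $\mathcal O(n^{\alpha_g})$ states, where $\alpha_g\le mp$ counts the local regions needed to cover one term of $g$. For translationally symmetric states, $\mathcal O(1)$ states suffice. Their proof, the only earlier one we know of, passes through twelve lemmas and two feature-space calculations, and it imports three results on Rademacher complexity.

In this paper, we prove both guarantees from five short lemmas, each proved in full (Table I). We keep the plan of Ref. [1], which is to exhibit one accurate predictor of small norm and compare the trained model with it. The simplification comes from treating one monomial at a time and measuring every error in root mean square, so that the estimates combine by the triangle inequality.

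**Table I.** Ingredients of the two proofs.

| Step | Ref. [1] | This paper |
|---|---|---|
| Cluster approximation | Two inductions | Telescoping (Lemma 1) |
| Norm of the target | Infinite feature vector, merging of equal terms, two norm calculations | One Taylor coefficient (Lemma 2) |
| Shot noise | Bernstein, tail integration, Hölder, Stirling | Counting repeats (Lemma 3) |
| Training and validation | Rademacher bounds, contraction, Bernstein | Chernoff bound, Gaussian shift (Lemmas 4, 5) |

## II. Results

The definitions in Secs. II A–C are those of Ref. [1].

### A. Problem: polynomial learning

The $n$ qubits occupy a periodic $D$-dimensional hypercubic lattice $G$. For a Pauli string $P$, write $|P|$ for its weight and $\langle P\rangle=\operatorname{tr}(P\rho)$.

**Definition 1.** An *$m$-body, degree-$p$ polynomial* is a function
$$
g(\rho)=\sum_i c_i\prod_{j=1}^p\langle P_{ij}\rangle,\qquad |P_{ij}|\le m .
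$$
Its norm is $\|g\|_1=\sum_i|c_i|$.

To generate a data point $(S,y)$, draw a state $\rho$ from a fixed distribution and set $y=g(\rho)$. A bound $|y|\le C$ is known. The shadow $S$ records $T$ independent rounds of measurement on copies of $\rho$. In each round, every site $u$ is measured in an independent uniformly random Pauli basis $W$. An outcome $o=\pm1$ in round $t$ is stored as $\sigma_u^{(t)}=(3oW+I)/2$.

Let $\mathcal D$ be the law of $(S,y)$, and let $\operatorname{clip}$ be the nearest-point projection onto $[-C,C]$. The loss of a predictor $h$ is
$$
L(h)=\tfrac12\,\mathbb E_{\mathcal D}\big(y-\operatorname{clip}h(S)\big)^2 .
$$
The factor $1/2$ follows the formal theorems of Ref. [1]. Removing it only rescales the accuracy $\epsilon$.

### B. Exponential clustering and cluster approximation

Every sampled state is assumed to have correlation length at most $\xi$. That is, observables on regions $A,A'\subseteq G$ satisfy
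$$
|\langle O_AO_{A'}\rangle-\langle O_A\rangle\langle O_{A'}\rangle|\le\|O_A\|\,\|O_{A'}\|\,e^{-\operatorname{dist}(A,A')/\xi}. \tag{1}
$$

Fix $\Delta>0$, and join two sites of $\operatorname{supp}P_{ij}$ when their distance is at most $\Delta$. The restrictions of $P_{ij}$ to the connected components are its *clusters*. List the clusters of $P_{i1},\dots,P_{ip}$, with repetitions, as $Q_{i1},\dots,Q_{ib_i}$. Then
$$
|Q_{ij}|\le m,\qquad b_i\le\sum_{j=1}^{b_i}|Q_{ij}|\le mp. \tag{2}
$$
The *cluster approximation* is $g_{\rm CA}(\rho)=\sum_ic_i\prod_{j=1}^{b_i}\langle Q_{ij}\rangle$.

For a positive integer $\zeta$, the *cubes* are the sets $A_a=a+\{0,\dots,\zeta-1\}^D$ with $a\in G$. If $\zeta\ge m\Delta$, every cluster fits in a cube (Lemma 1). The *local-cover number* $\alpha_g$ is the least integer such that, for each $i$, the list $Q_{i1},\dots,Q_{ib_i}$ splits into at most $\alpha_g$ groups, each supported in one cube.

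### C. Polynomial GLQK and learning framework

Fix $\tau,\gamma>0$. The truncated shadow kernel on a cube $A$ is
$$
k_A(S,\tilde S)=\exp\Bigg(\frac{\tau}{T^2}\sum_{t,t'=1}^T\prod_{u\in A}\Big[1+\frac{\gamma}{|A|}\operatorname{tr}\big(\sigma_u^{(t)}\tilde\sigma_u^{(t')}\big)\Big]\Bigg). \tag{3}
$$
The polynomial GLQK with integer exponent $\kappa\ge1$ is
$$
k_{\rm GL}=\bar k^{\,\kappa},\qquad \bar k=\frac1n\sum_{a\in G}k_{A_a}.
$$

Let $\mathcal H(k,B)$ be the class of linear predictors in the feature space of $k$ with weight norm at most $B$. The learner receives a training set $Z$ and a validation set $V$, consisting of $N_z$ and $N_v$ independent samples from $\mathcal D$. It also receives a finite set $\mathcal P$ of triples $(\zeta,\kappa,B)$.

For each $\theta\in\mathcal P$, the learner uses $Z$ to choose a minimizer $h_\theta$ of the unclipped squared training error over $\mathcal H(k_{\rm GL},B)$. This is kernel ridge regression in the norm-constrained form analyzed in Ref. [1]. The output $h^*_{ZV}$ is an $h_\theta$ with the smallest clipped squared error on $V$.

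### D. Rigorous resource estimation for general states

In the two informal statements, $m,p,D,\|g\|_1,C,\tau,\gamma$ are fixed.

**Theorem 1 (Informal).** *Suppose that $\mathcal P$ contains a suitable triple with $\zeta=\mathcal O(\xi\log(1/\epsilon))$ and $\kappa=\alpha_g$. Then*
$$
N_z=\tilde{\mathcal O}\big(n^{\alpha_g}\xi^{mpD}/\epsilon^4\big),\qquad N_v=\mathcal O\big(\log(|\mathcal P|/\delta)/\epsilon^2\big),\qquad T=\mathcal O(1/\epsilon^2)
$$
*suffice for $L(h^*_{ZV})\le\epsilon^2$ with probability at least $1-\delta$.*

The tilde hides $\log(1/\delta)$ and the powers of $\log(1/\epsilon)$ contained in $\zeta^{mpD}$. The same factors occur in the formal bounds of Ref. [1].

### E. Rigorous resource estimation for translationally symmetric states

**Theorem 2 (Informal).** *If the sampled states are translationally symmetric, the same conclusion holds with $\kappa=1$ and $N_z=\tilde{\mathcal O}(\xi^{mpD}/\epsilon^4)$, independently of $n$.*

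Theorem 3 in Sec. S5 is the formal version of both statements.

## III. Discussion

The system size enters the proof at one point. Selecting a particular cube from the average $\bar k$ costs a factor $n$ in squared norm, and a general monomial requires up to $\alpha_g$ selections. Under translation symmetry, every cube estimates the same monomial, so we average over the cubes and pay nothing.

The proof also relaxes the original hypotheses slightly. The required norm $B$ does not grow when $\kappa$ is larger than necessary, and the condition $N_z\ge800C^4\log(4/\delta)/\epsilon^4$ is dropped. We do not revisit the separate results of Ref. [1] on the global shadow kernel and on exponential targets.

## IV. Methods

### A. Kernels as matrices

There are finitely many possible shadows, so a predictor is a vector and a kernel is a matrix. Products and exponentials of kernels are taken entrywise. Write $k\preceq k'$ if $k'-k$ is positive semidefinite, and let $[f]=ff^{\mathsf T}$, so that $[ff']=[f][f']$. We use three elementary rules.

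**Membership.** For $k\succeq0$, we have $f\in\mathcal H(k,B)$ if and only if $[f]\preceq B^2k$.

To see this, write $k=\Phi\Phi^{\mathsf T}$, where the rows of $\Phi$ are feature vectors. The inequality says that $|z\cdot f|\le B\|\Phi^{\mathsf T}z\|$ for all $z$. It holds by Cauchy–Schwarz if $f=\Phi w$ with $\|w\|\le B$. Conversely, it makes $\Phi^{\mathsf T}z\mapsto z\cdot f$ a well-defined functional of norm at most $B$, which supplies $w$. In particular, $\mathcal H(k,B)$ does not depend on the feature map, which we may take finite-dimensional.

**Products.** If $0\preceq k_1\preceq k_1'$ and $0\preceq k_2\preceq k_2'$, then $k_1k_2\preceq k_1'k_2'$. The difference is $(k_1'-k_1)k_2'+k_1(k_2'-k_2)$, and entrywise products preserve positive semidefiniteness.

**Averages.** We have $[\frac1n\sum_af_a]\preceq\frac1n\sum_a[f_a]$, by convexity of the square.

### B. Root-mean-square errors

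For a function $\psi$ of $(S,y)$, let $\|\psi\|_{\mathcal D}=(\mathbb E_{\mathcal D}\psi^2)^{1/2}$. Define $\|\psi\|_Z$ and $\|\psi\|_V$ in the same way using sample averages. The clipped residual $R_h=y-\operatorname{clip}h(S)$ satisfies $L(h)=\frac12\|R_h\|_{\mathcal D}^2$ and, pointwise,
$$
|R_h|\le2C,\qquad |R_h|\le|y-h|,\qquad |R_h-R_{h'}|\le|h-h'|. \tag{4}
$$

---

# Supplementary Information

## S1. Related works

### A. Locality and quantum kernels

Classical shadows are due to Huang, Kueng and Preskill [2], and the shadow kernel to Huang *et al.* [3]. Lewis *et al.* [4] used geometric locality to reduce the cost of predicting ground-state properties from Hamiltonian parameters.

The closest work is Ref. [1], to which the theorem belongs. We also take from it the cluster approximation, the comparison predictor, the idea of averaging that predictor over translations, and the use of clipping.

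### B. Origins of the tools

The tools below are classical, and our contribution is to assemble them into a shorter proof. The rules of Sec. IV A come from the theory of reproducing kernels [5]. Sorting index sequences by their coincidences is the usual way to compare U-statistics with plug-in estimators [6]. Lemma 4 is a version, for bounded variables, of Okamoto's square-root inequalities [7].

The Gaussian shift in Lemma 5 is the device used in the proof of the dual Sudakov inequality in Ref. [8]. Gaussian perturbation of a weight vector also underlies PAC-Bayesian bounds for linear predictors [9, 10], and Lemma 5 is a close relative of those bounds. Comparing square roots of losses is familiar from work on optimistic rates [11, 12]. No result from these references is assumed below.

## S2. Exponential clustering and cluster approximation

**Lemma 1.** *Under Eq. (1), $|g(\rho)-g_{\rm CA}(\rho)|\le\|g\|_1\,mp\,e^{-\Delta/\xi}$. If $\zeta\ge m\Delta$, every cluster is supported in a cube.*

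*Proof.* In the $i$th monomial, split the clusters off one at a time. Distinct clusters of one string are more than $\Delta$ apart, and all other factors lie in $[-1,1]$. By Eq. (1), each split therefore changes the monomial by at most $e^{-\Delta/\xi}$. There are at most $mp$ splits, and summing with weights $|c_i|$ gives the bound.

A cluster has a spanning tree with at most $m-1$ edges, each of length at most $\Delta$. Lifted to $\mathbb Z^D$, the tree has extent at most $(m-1)\Delta<\zeta$ in each direction. ∎

## S3. Classical shadows for machine learning

### A. Pauli estimators

For a Pauli string $P=\bigotimes_uP_u$, define the following functions of the shadow:
$$
x_P^{(t)}=\prod_{u\in\operatorname{supp}P}\operatorname{tr}\big(P_u\sigma_u^{(t)}\big),\qquad x_P=\frac1T\sum_{t=1}^Tx_P^{(t)} .
$$
The bases in round $t$ match $P$ on its support with probability $3^{-|P|}$. In that case $x_P^{(t)}$ is $3^{|P|}$ times the measured value of $P$, and otherwise it is zero. Thus, for fixed $\rho$,
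$$
\mathbb E\,x_P^{(t)}=\langle P\rangle,\qquad \mathbb E\,|x_P^{(t)}|=1,\qquad |x_P^{(t)}|\le3^{|P|}. \tag{S1}
$$

### B. Monomials in the truncated shadow kernel

**Lemma 2.** *For every cube $A$, we have $[1]\preceq k_A$ and $k_A(S,S)\le\exp(\tau e^{5\gamma})$. If the Pauli strings $Q_1,\dots,Q_b$ are supported in $A$ and have total weight $\omega$, then*
$$
[x_{Q_1}\cdots x_{Q_b}]\preceq\frac{b!}{\tau^b}\Big(\frac{2\zeta^D}{\gamma}\Big)^{\omega}k_A. \tag{S2}
$$

*Proof.* Put $\lambda=\gamma/(2|A|)\ge\gamma/(2\zeta^D)$. Each bracket in Eq. (3) equals $1+\lambda+\lambda\sum_W\operatorname{tr}(W\sigma)\operatorname{tr}(W\tilde\sigma)$, where $W$ runs over the three Pauli matrices. Multiplying out and averaging over $t,t'$ gives
$$
k_A=\exp\Big(\tau\sum_{P:\ \operatorname{supp}P\subseteq A}(1+\lambda)^{|A|-|P|}\lambda^{|P|}\,[x_P]\Big).
$$
The Taylor series expresses $k_A$ as a nonnegative combination of matrices $[f]$. It contains $[1]$ with coefficient at least $1$, and $[x_{Q_1}\cdots x_{Q_b}]$ with coefficient at least $\tau^b\lambda^\omega/b!$. Discarding the other terms proves each matrix inequality.

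Finally, $|\operatorname{tr}(\sigma\tilde\sigma)|\le5$, so each product in Eq. (3) is at most $(1+5\gamma/|A|)^{|A|}\le e^{5\gamma}$. ∎

### C. Estimating monomials from classical shadows

**Lemma 3.** *Fix $\rho$, and let $Q_1,\dots,Q_b$ have weight at most $m$. If $T\ge4\cdot3^mb^2$, then*
$$
\mathbb E\Big(\prod_{j=1}^bx_{Q_j}-\prod_{j=1}^b\langle Q_j\rangle\Big)^2\le\frac{16\cdot3^mb^2}{T}.
$$

*Proof.* Let $\mu=\prod_j\langle Q_j\rangle$. For $\mathbf t\in\{1,\dots,T\}^b$, let $M_{\mathbf t}=\prod_jx_{Q_j}^{(t_j)}$. The left side equals
$$
T^{-2b}\sum_{\mathbf t,\mathbf t'}\mathbb E\,(M_{\mathbf t}-\mu)(M_{\mathbf t'}-\mu).
$$
Say that the sequence $(\mathbf t,\mathbf t')$ has $r$ *repeats* if it has $2b-r$ distinct entries. When $r=0$, all $2b$ factors are independent and the summand vanishes.

By Eq. (S1), a product of $q\ge1$ factors from one round has mean absolute value at most $3^{m(q-1)}$. Different rounds are independent, so $\mathbb E|M_{\mathbf t}M_{\mathbf t'}|$, $\mathbb E|M_{\mathbf t}|$ and $\mathbb E|M_{\mathbf t'}|$ are all at most $3^{mr}$. Since $|\mu|\le1$, the summand is at most $4\cdot3^{mr}$.

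A sequence with $r$ repeats is determined by $r$ pairs of positions, linking each repeat to its first occurrence, and by its $2b-r$ remaining entries. There are thus at most $(2b^2)^rT^{2b-r}$ such sequences. The total is at most
$$
4\sum_{r\ge1}\Big(\frac{2\cdot3^mb^2}{T}\Big)^r\le\frac{16\cdot3^mb^2}{T}. \qquad ∎
$$

## S4. Theory of kernel ridge regression

In this section, $Z$ is any set of $N$ independent samples from $\mathcal D$.

### A. A fixed predictor

**Lemma 4.** *Let $|\psi|\le M$ and $t>0$. Each of the events $\|\psi\|_Z>\|\psi\|_{\mathcal D}+t$ and $\|\psi\|_Z<\|\psi\|_{\mathcal D}-t$ has probability at most $e^{-Nt^2/M^2}$.*

*Proof.* Rescale to $M=1$. Put $r=\|\psi\|_{\mathcal D}$, and let $q=r\pm t$ be the threshold of the event. If $r=0$ or $q\le0$, the event has probability zero.

Otherwise let $\lambda=\log(q/r)$. For either sign, the event implies $\lambda\|\psi\|_Z^2\ge\lambda q^2$. Convexity gives $\mathbb Ee^{\lambda\psi^2}\le1+r^2(e^\lambda-1)\le e^{rq-r^2}$. By Markov's inequality and $\lambda\ge1-r/q$, the probability is at most
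$$
e^{N(rq-r^2-\lambda q^2)}\le e^{-N(q-r)^2}. \qquad ∎
$$

### B. All predictors of bounded norm

If one predictor generalizes badly, so do its neighbors, and these have substantial Gaussian measure. Lemma 4 makes that unlikely.

**Lemma 5.** *Let $k\succeq0$ satisfy $k(S,S)\le X^2$, and let $s,t>0$. Except with probability at most*
$$
3\exp\Big(\frac{B^2X^2}{2s^2}-\frac{Nt^2}{4C^2}\Big),
$$
*every $h\in\mathcal H(k,B)$ satisfies $\|R_h\|_{\mathcal D}\le\|R_h\|_Z+t+3s$.*

*Proof.* Take a feature map $\phi$ with values in $\mathbb R^d$. For every $w\in\mathbb R^d$, write $h_w=w\cdot\phi$ and $\Gamma(w)=\|R_{h_w}\|_{\mathcal D}-\|R_{h_w}\|_Z$. Let $\nu$ be the centered Gaussian measure with covariance $(s/X)^2I$, and consider the symmetric set
$$
K=\{v:\ \|h_v\|_{\mathcal D}+\|h_v\|_Z\le3s\}.
$$
For every $S$ we have $\int h_v(S)^2\,d\nu(v)\le s^2$. Each of the two norms therefore has $\nu$-mean at most $s$, and Markov's inequality gives $\nu(K)\ge1/3$ for every $Z$. For $\|w\|\le B$, a change of variables and the symmetry of $K$ give
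$$
\nu(w+K)=e^{-X^2\|w\|^2/(2s^2)}\int_K\cosh\Big(\frac{X^2\,w\cdot v}{s^2}\Big)\,d\nu(v)\ge\frac13e^{-B^2X^2/(2s^2)} .
$$

Let $E$ be the event that $\Gamma(w)>t+3s$ for some $\|w\|\le B$. For such a $w$, Eq. (4) and the triangle inequality show that $\Gamma>t$ throughout $w+K$. Hence, by Fubini's theorem and Lemma 4 with $M=2C$,
$$
\frac13e^{-B^2X^2/(2s^2)}\Pr(E)\le\mathbb E_Z\,\nu\{v:\Gamma(v)>t\}=\int\Pr_Z[\Gamma(v)>t]\,d\nu(v)\le e^{-Nt^2/(4C^2)}. \qquad ∎
$$

## S5. Rigorous guarantee for GLQK

**Theorem 3 (Theorems 1 and 2 in the main text).** *In the setting of Secs. II A–C, let $\epsilon\in(0,\|g\|_1)$, $\delta\in(0,1)$ and $\Delta=\xi\log(\sqrt{18}\,\|g\|_1mp/\epsilon)$. Assume $mp/\tau\ge1$. Let $\theta_0=(\zeta,\kappa,B)\in\mathcal P$ satisfy $\zeta\ge m\Delta$ and $2\zeta^D/\gamma\ge1$, and put*
$$
\Lambda=\Big(\frac{2mp\,\zeta^D}{\tau\gamma}\Big)^{mp},\qquad X^2=\exp(\kappa\tau e^{5\gamma}).
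$$
*Suppose that one of the following holds:*

*(a) $\kappa\ge\alpha_g$ and $B^2\ge\|g\|_1^2\,\Lambda\,n^{\alpha_g}$;*

*(b) the sampled states are translationally symmetric and $B^2\ge\|g\|_1^2\,\Lambda$.*

*If*
$$
N_z\ge\max\Big(\frac{1600\,C^2B^2X^2}{\epsilon^4},\ \frac{100(BX+C)^2\log(8/\delta)}{\epsilon^2}\Big),
$$
$$
N_v\ge\frac{400\,C^2\log(4|\mathcal P|/\delta)}{\epsilon^2},\qquad T\ge\frac{625\,\|g\|_1^2\,3^m(mp)^2}{\epsilon^2},
$$
*then $L(h^*_{ZV})\le\epsilon^2$ with probability at least $1-\delta$.*

This contains both formal theorems in Sec. S5 of Ref. [1]. Those require $B^2\ge\|g\|_1^2\Lambda n^\kappa$ in case (a) and $B^2\ge\|g\|_1^2\Lambda n^{\kappa-1}$ in case (b). They have $1600/3$ in place of $400$ and $5364$ in place of $625$, and they impose a third lower bound on $N_z$.

*Proof.* The kernel $k_{\rm GL}$ below is the one belonging to $\theta_0$. By Lemma 2, $[1]\preceq\bar k$ and $k_{\rm GL}(S,S)\le X^2$.

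**(i) Constructing a predictor of small norm.** For each $i$, we construct an estimator $F_i$ of $\prod_j\langle Q_{ij}\rangle$. However the list $Q_{i1},\dots,Q_{ib_i}$ is split into groups, the constants in Eq. (S2) multiply to at most $\Lambda$. This follows from Eq. (2), from $b!\le(mp)^b$ for $b\le mp$, and from the assumptions $mp/\tau\ge1$ and $2\zeta^D/\gamma\ge1$.

In case (a), let $F_i=\prod_jx_{Q_{ij}}$. Split the factors into $r\le\alpha_g$ groups supported in cubes $A_{a_1},\dots,A_{a_r}$. Lemma 2 and the product rule, together with $k_{A_a}\preceq n\bar k$ and $[1]\preceq\bar k$, give
$$
[F_i]\preceq\Lambda\,k_{A_{a_1}}\cdots k_{A_{a_r}}\preceq\Lambda\,n^r\bar k^{\,r}\preceq\Lambda\,n^{\alpha_g}k_{\rm GL}.
$$

In case (b), for each $a\in G$ choose a translate $Q_{ij}^a$ of each cluster $Q_{ij}$ that is supported in $A_a$. This is possible by Lemma 1, and symmetry gives $\langle Q_{ij}^a\rangle=\langle Q_{ij}\rangle$. Let $F_i=\frac1n\sum_a\prod_jx_{Q^a_{ij}}$. The averaging rule and Lemma 2 give
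$$
[F_i]\preceq\frac1n\sum_a\Lambda\,k_{A_a}=\Lambda\bar k\preceq\Lambda\,k_{\rm GL}.
$$

In both cases, the membership rule gives $F_i\in\mathcal H(k_{\rm GL},B/\|g\|_1)$. Adding weight vectors, we obtain
$$
f=\sum_ic_iF_i\in\mathcal H(k_{\rm GL},B).
$$

**(ii) Bounding its error.** Since $\epsilon<\|g\|_1$, we have $T\ge4\cdot3^mb_i^2$. By Lemma 3, for each $\rho$ the root-mean-square error of $F_i$ is at most $4mp\sqrt{3^m/T}\le4\epsilon/(25\|g\|_1)$. In case (b), this also uses the triangle inequality over $a$. Summing over $i$ and adding the error from Lemma 1 gives
$$
\|y-f\|_{\mathcal D}\le\frac{4\epsilon}{25}+\frac{\epsilon}{\sqrt{18}}<0.4\,\epsilon. \tag{S3}
$$

**(iii) Comparing the learner with this predictor.** Consider three events.

1. $\|y-f\|_Z\le\|y-f\|_{\mathcal D}+0.1\epsilon$. By Lemma 4 with $M=BX+C$, this fails with probability at most $\delta/8$.

2. $\|R_h\|_{\mathcal D}\le\|R_h\|_Z+0.71\epsilon$ for all $h\in\mathcal H(k_{\rm GL},B)$. Apply Lemma 5 with $s=0.1\epsilon$ and $t=0.41\epsilon$. The two lower bounds on $N_z$ show that its exponent is at most
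$$
\Big(\frac{50}{1600}-\frac{0.41^2}{4}\Big)\frac{N_z\epsilon^2}{C^2}\le-\frac{N_z\epsilon^2}{100\,C^2}\le-\log\frac8\delta .
$$
This event therefore fails with probability at most $3\delta/8$.

3. $\big|\|R_{h_\theta}\|_V-\|R_{h_\theta}\|_{\mathcal D}\big|\le0.1\epsilon$ for all $\theta\in\mathcal P$. Condition on $Z$ and apply Lemma 4 to $V$ with $M=2C$. A union bound gives failure probability at most $2|\mathcal P|\cdot\delta/(4|\mathcal P|)=\delta/2$.

With probability at least $1-\delta$, all three events hold. Then
$$
\begin{aligned}
\|R_{h^*_{ZV}}\|_{\mathcal D}
&\le\|R_{h_{\theta_0}}\|_{\mathcal D}+0.2\epsilon&&\text{(event 3 and minimality on }V)\\
&\le\|y-h_{\theta_0}\|_Z+0.91\epsilon&&\text{(event 2 and Eq. (4))}\\
&\le\|y-f\|_Z+0.91\epsilon&&\text{(minimality on }Z)\\
&\le1.41\epsilon&&\text{(event 1 and Eq. (S3))}.
\end{aligned}
$$
Hence $L(h^*_{ZV})\le\frac12(1.41\epsilon)^2<\epsilon^2$. ∎
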